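\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\diam}{diam}

\title{Weakly vertex-decomposable polytopes can exceed\\ the Hirsch bound by a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a 1980 argument of Provan and Billera, a simplicial $d$-polytope with $n$ vertices has diameter at most $n-d$ if it is vertex-decomposable, and at most $2(n-d)$ if it is weakly vertex-decomposable. We ask whether polytopes need the factor $2$. We prove that the supremum of $\diam/(n-d)$ over weakly vertex-decomposable polytopes is exactly $\min\{2,H\}$, where $H$ is the same supremum over all simplicial polytopes. We also give a weakly vertex-decomposable counterexample to the Hirsch conjecture in dimension $20$. If some polytope has diameter at least $2(n-d)$, as the recently reported disproof of the polynomial Hirsch conjecture implies, then our construction shows that the bound $2(n-d)$ is sharp for polytopes up to an additive constant.
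\end{abstract}

\section{Introduction}

The diameter of a polytope limits how fast any version of the simplex method can be on it. We use the polar language, in which the diameter of a simplicial $d$-polytope with $n$ vertices is measured by walking from facet to facet across ridges. The Hirsch conjecture predicted the bound $n-d$. Santos \cite{Santos} refuted it in dimension $43$, and counterexamples followed in dimensions $20$ \cite{MSW} and $19$ \cite{Hopper}. The classical upper bounds are quasi-polynomial \cite{KalaiKleitman}, or linear in $n$ with a coefficient exponential in $d$ \cite{Larman}. In 2026, OpenAI reported a family of polytopes whose diameter grows faster than any power of $n$ (see the account in \cite[Section 1]{ChenWiebe}). It is therefore important to understand which structural hypotheses force a small diameter, and how small.

Provan and Billera \cite{PB} found two such hypotheses. Vertex-decomposable complexes satisfy the Hirsch bound, and \emph{weakly} vertex-decomposable complexes satisfy twice that bound (see also \cite{KleeKleinschmidt,SantosSurvey}). De Loera and Klee \cite{DK} found the first simplicial polytopes that are not weakly vertex-decomposable. H\"ahnle, Klee and Pilaud \cite{HKP} showed that, for each $k$, large members of the same family are not weakly $k$-decomposable. These examples are polar to transportation polytopes and obey the Hirsch bound, so that bound does not imply weak vertex-decomposability. The converse seems not to have been examined. \emph{Can a weakly vertex-decomposable polytope violate the Hirsch bound, and by how much?} We know of no earlier example that does so.

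This note answers the question. Let $H\le\infty$ be the supremum of $\diam/(n-d)$ over all simplicial polytopes. We prove that the supremum over weakly vertex-decomposable polytopes is $\min\{2,H\}$. Moreover, for each $c<\min\{2,H\}$ there is a dimension containing infinitely many such polytopes of diameter at least $cn$. The example in \cite{Hopper} gives $H\ge 20/19$. The result reported by OpenAI gives $H=\infty$, and granting it, the bound of Provan and Billera is sharp for polytopes up to an additive constant. That result is not used in our proofs. It serves only to supply the hypothesis of Corollary~\ref{sharp}.

Our construction adds $D$ dimensions to a given polytope. The case $D=1$ is not new. It is the classical placing triangulation \cite[Section 4.3]{DRS} closed up by a cone, and in polar form it is essentially the \emph{rock extension} that Kaibel and Kukharenko \cite{KK} used to obtain extensions of small diameter. Such an extension is full of shortcuts. Our contribution is a version for large $D$ in which the shortcuts are expensive to reach. It builds on the familiar device of creating a distant vertex by repeated truncation, used recently by Black and Steiner \cite{BS}. Here each inequality of the given polytope also serves as one of the truncations, so the truncations do not increase $n-d$.

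Section~\ref{background} collects what we need about decomposability and simple polytopes. Section~\ref{examples} contains the construction, the main results (Theorems~\ref{main}, \ref{ratio} and \ref{fixed}), and the example in dimension $20$.

\section{Definitions and background}\label{background}

\subsection{Weak vertex-decomposability of simplicial complexes}

Let $\Delta$ be a finite simplicial complex with $f_0(\Delta)$ vertices. It is \textbf{pure} if its maximal faces, or \textbf{facets}, all have the same size. The \textbf{link} of a face $T$ is $\lk_\Delta(T)=\{F\setminus T: T\subseteq F\in\Delta\}$. The \textbf{deletion} of $v$ is $\Delta-v=\{F\in\Delta: v\notin F\}$, which equals $\Delta$ if $v$ is not a vertex. Two facets of a pure complex are \textbf{adjacent} if one arises from the other by exchanging a single vertex. Paths, distances and the \textbf{diameter} $\diam(\Delta)$ refer to this adjacency. We identify a simplicial polytope with its boundary complex.

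\begin{definition}[{\cite[Definition 4.2.1]{PB}}]
A pure complex $\Delta$ is \textbf{weakly vertex-decomposable}, or \textbf{wvd}, if it is a simplex, or if it has a vertex $v$ for which $\Delta-v$ is a wvd complex of the same dimension as $\Delta$.
\end{definition}

Requiring in addition that the link of $v$ decompose gives vertex-decomposability. If one also allows faces of dimension at most $k$ in place of $v$, one obtains $k$-decomposability \cite[Definition 2.1]{PB}.

\begin{theorem}[{\cite[Theorem 4.2.3]{PB}}]\label{PBbound}
A wvd complex $\Delta$ of dimension $d-1$ satisfies
$$\diam(\Delta)\le 2(f_0(\Delta)-d).$$
\end{theorem}

The bound is usually quoted as $2f_0(\Delta)$, so we recall the argument. Since $\Delta-v$ is pure, each facet containing $v$ is adjacent to a facet of $\Delta-v$. By induction, every facet is within $f_0(\Delta)-d$ steps of the simplex that remains at the end.

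\subsection{Simple polytopes and their diameters}

We refer to \cite{Ziegler} for polytopes. Consider a finite system of labeled affine inequalities that defines a nonempty polytope $P\subset\mathbb R^d$. The \textbf{tight set} of a point of $P$ consists of the labels of the inequalities that hold there with equality. The system is \textbf{nondegenerate} if the tight set of every vertex has exactly $d$ elements. In that case $P$ is a simple $d$-polytope, and the tight sets form a complex $\Delta(P)$, the boundary complex of its polar. Facets of $\Delta(P)$ correspond to vertices of $P$, and $\diam\Delta(P)$ is the diameter of the graph of $P$. We allow inequalities that are never tight; their labels are not vertices of $\Delta(P)$.

We will use the following standard facts. For the last three, see \cite{KleeWalkup} and \cite[Section 6]{Santos}.

\begin{theorem}\label{facts}\leavevmode
\begin{enumerate}
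\item\label{stable} A sufficiently small change in the coefficients of a nondegenerate system leaves it nondegenerate, with the same labeled complex.
\item\label{cut} Let $P$ be given by a nondegenerate system, and let $f$ be an affine function that vanishes at no vertex of $P$. If $P\cap\{f\ge0\}$ is nonempty, its system is nondegenerate. Its vertices are the vertices of $P$ with $f>0$, together with one point inside each edge of $P$ along which $f$ changes sign.
\item\label{pull} Pulling the vertices of a polytope produces a simplicial polytope whose boundary triangulates the original boundary without new vertices. This does not decrease distances between facets.
\item\label{product} In a product of polytopes, the distance between two vertices is the sum of the distances in the factors.
\item\label{sum} Let $d\ge2$. From simple $d$-polytopes with $n_1,n_2$ facets and diameters $\delta_1,\delta_2$, a connected sum produces a simple $d$-polytope with $n_1+n_2-d$ facets and diameter at least $\delta_1+\delta_2-1$.
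\end{enumerate}
\end{theorem}

Letting $\Delta$ range over the simplicial $d$-polytopes for all $d\ge1$, we define
$$H=\sup\frac{\diam(\Delta)}{f_0(\Delta)-d},\qquad
W(m)=\max\{\diam(\Delta):\Delta\text{ is wvd and } f_0(\Delta)-d\le m\}.$$
By Theorem~\ref{facts}.\ref{pull}, admitting non-simplicial polytopes would not change $H$.

\begin{theorem}[\cite{Santos,Hopper}]\label{small}
There is a simplicial $19$-polytope with $38$ vertices that has two disjoint facets at distance at least $20$.
\end{theorem}

Indeed, \cite[Section 4.1]{Hopper} gives a $5$-dimensional prismatoid with $24$ vertices and width $6$. Santos' strong $d$-step theorem, as stated in \cite[Theorem 1.1]{MSW}, turns it into a $19$-polytope with $38$ vertices and two disjoint facets at distance at least $20$. These two facets must be simplices, so they survive pulling.

\section{Examples of wvd polytopes with large diameter}\label{examples}

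Our asymptotic results all come from the following theorem, which assumes nothing about the decomposability of $P$.

\begin{theorem}\label{main}
Let $P$ be a simple $d$-polytope with $n$ facets and diameter $\delta$. For all integers $N\ge1$ and $D\ge3$, there is a wvd simplicial polytope $\Delta$ of dimension $Nd+D$, with at most $Nn+D+1$ vertices, such that
$$\diam(\Delta)\ \ge\ (N-1)\,\min\Bigl\{\delta,\ 2\,\frac{D-1}{D+1}\,(n-d)\Bigr\}.$$
\end{theorem}

The polar of $\Delta$ will contain the product $P^N$ as a face. A path may bypass some of the factors by leaving this face. We will arrange that the detour costs nearly $n-d$ steps in each direction for every factor bypassed.

We describe the construction for a general input. A \textbf{cutting sequence} in $\mathbb R^e$ consists of an $e$-simplex $P_0=\{p: g_0(p)\ge0,\ldots,g_e(p)\ge0\}$ and nonempty polytopes
$$P_j=P_{j-1}\cap\{p:\ell_j(p)\ge0\},\qquad 1\le j\le M,$$
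such that the systems defining $P_0,\ldots,P_M$ are all nondegenerate. We give $g_i\ge0$ the label $u_i$, and $\ell_j\ge0$ the label $v_j$.

Fix $D\ge1$ and use coordinates $(p,x_1,\ldots,x_D)$ on $\mathbb R^{e+D}$. Given positive numbers $\varepsilon_1,\ldots,\varepsilon_M$, define further affine functions on this space by
\begin{equation}\label{recurrence}
x_{j+D}=x_j+x_{j+1}+\cdots+x_{j+D-1}-\varepsilon_j\,\ell_j(p),\qquad 1\le j\le M.
\end{equation}
For $0\le j\le M$, let $Q_j$ be defined by
$$g_0(p)-x_1-\cdots-x_D\ge0,\qquad g_i(p)\ge0\quad(1\le i\le e),\qquad x_i\ge0\quad(1\le i\le j+D).$$
These inequalities are labeled $u_0$, $u_i$ and $v_i$, respectively. Thus $Q_0$ is an $(e+D)$-simplex, and $Q_j=Q_{j-1}\cap\{x_{j+D}\ge0\}$. Finally, put
$$T_j=\{v_{j+1},\ldots,v_{j+D}\}.$$

\begin{lemma}\label{choice}
The numbers $\varepsilon_1,\ldots,\varepsilon_M$ can be chosen so that the following hold for $0\le j\le M$.
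\begin{enumerate}
\item[(a)] The system defining $Q_j$ is nondegenerate, and $\lk_{\Delta(Q_j)}(T_j)=\Delta(P_j)$.
\item[(b)] If $j\ge1$, then $x_{j+D}$ is nonzero at every vertex of $Q_{j-1}$, and it is positive at every vertex of $Q_{j-1}$ whose tight set does not contain $T_{j-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{facts}.\ref{stable}, there is an $\eta>0$ such that changing coefficients by at most $\eta$ preserves the nondegeneracy and the complexes of all the systems $P_0,\ldots,P_M$.

Equation \eqref{recurrence} can be solved for $x_j$. Hence $(p,x_{j+1},\ldots,x_{j+D})$ is an affine coordinate system for each $j$, and $p$ is a coordinate system on the flat
$$L_j=\{x_{j+1}=\cdots=x_{j+D}=0\}.$$
Downward induction on $i$ in \eqref{recurrence} shows that on $L_j$ we have
$$x_i=\varepsilon_i\,\ell_i(p)+\sum_{h=i+1}^{j}c_{ih}\,\varepsilon_h\,\ell_h(p),\qquad 1\le i\le j,$$
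with integers $c_{ih}$ that do not depend on $\varepsilon_1,\ldots,\varepsilon_M$. Set $\varepsilon_0=1$. There is consequently a $\rho>0$ with the following property for every $j$. If $\varepsilon_h\le\rho\,\varepsilon_{h-1}$ for $1\le h\le j$, then on $L_j$ the functions $g_0-x_1-\cdots-x_D$ and $x_i/\varepsilon_i$, for $i\le j$, have coefficients within $\eta$ of those of $g_0$ and $\ell_i$. In that case $Q_j\cap L_j$ is defined by an $\eta$-perturbation of the system for $P_j$. It is therefore nonempty, and the tight sets of its points are the sets $T_j\cup A$ with $A\in\Delta(P_j)$.

In particular, (a) holds for $j=0$. Suppose that $\varepsilon_1,\ldots,\varepsilon_{j-1}$ have been chosen, so that $Q_{j-1}$ is fixed. At each vertex of $Q_{j-1}$ outside $L_{j-1}$, the sum $x_j+\cdots+x_{j+D-1}$ is positive. Choose $\varepsilon_j\le\rho\,\varepsilon_{j-1}$ so small that $x_{j+D}$ is positive at all these vertices.

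At a vertex of $Q_{j-1}$ in $L_{j-1}$ we have $x_{j+D}=-\varepsilon_j\ell_j(p)$, where $p$ is a vertex of an $\eta$-perturbation of $P_{j-1}$. If $\ell_j(p)$ were zero, then $e+1$ inequalities would be tight at a vertex of an $\eta$-perturbation of $P_j$, contrary to the choice of $\eta$. This proves (b). Part (a) now follows from Theorem~\ref{facts}.\ref{cut} and the description of $Q_j\cap L_j$.
\end{proof}

We fix such a choice and write $\Delta=\Delta(Q_M)$. This is a simplicial $(e+D)$-polytope with at most $e+D+M+1$ vertices.

\begin{lemma}\label{wvd}
The polytope $\Delta$ is weakly vertex-decomposable.
\end{lemma}

\begin{proof}
Let $\Gamma_j=\Delta(Q_j)-v_{j+D}$. We show by induction that $\Gamma_j$ is a wvd complex of dimension $e+D-1$. The complex $\Gamma_0$ is a simplex of that dimension.

Let $j\ge1$. A face of $Q_{j-1}$ meets $Q_j$ if and only if it has a vertex with $x_{j+D}>0$. Therefore $\Gamma_j$ is generated by the tight sets of those vertices of $Q_{j-1}$ at which $x_{j+D}>0$. In particular, it is pure of dimension $e+D-1$.

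By induction, the facets of $\Gamma_{j-1}$ are facets of $\Delta(Q_{j-1})$. None of them contains $v_{j+D-1}$, which is an element of $T_{j-1}$. Lemma~\ref{choice}(b) thus gives
$$\Gamma_{j-1}\subseteq\Gamma_j\subseteq\Delta(Q_{j-1}).$$
Deleting $v_{j+D-1}$ throughout yields $\Gamma_j-v_{j+D-1}=\Gamma_{j-1}$. Hence $\Gamma_j$ is wvd, whether or not $v_{j+D-1}$ is one of its vertices. Finally, $\Delta$ is pure and $\Delta-v_{M+D}=\Gamma_M$.
\end{proof}

To estimate distances, define the \textbf{level} of a facet $F$ of $\Delta$ to be the least $j\ge0$ such that $F$ contains no $v_i$ with $i>j+D$. Let $\varphi(F)$ be the sum of the $D-1$ largest indices $i$ with $v_i\in F$. Part (a) below shows that these indices exist.

\begin{lemma}\label{levels}
Let $D\ge3$, and let $F$ be a facet of $\Delta$ of level $j$.
\begin{enumerate}
\item[(a)] $F$ misses at most one element of $T_j$. Hence the indices summed in $\varphi(F)$ lie between $j+1$ and $j+D$.
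\item[(b)] If $j\ge1$, then $F$ agrees outside $\{v_j,\ldots,v_{j+D}\}$ with a facet of $\Delta(P_{j-1})$ or of $\Delta(P_j)$.
\item[(c)] If $F'$ is adjacent to $F$, then $|\varphi(F)-\varphi(F')|\le D+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vertex of $Q_M$ with tight set $F$ lies in $Q_j$, and all its tight inequalities belong to the system for $Q_j$. So $F$ is a facet of $\Delta(Q_j)$. For $j=0$ this proves (a), since $Q_0$ is a simplex.

For $j\ge1$ we have $v_{j+D}\in F$, so our vertex lies inside an edge of $Q_{j-1}$ that has an endpoint with $x_{j+D}<0$. By Lemma~\ref{choice}(b), the tight set $E$ of that endpoint contains $T_{j-1}$. Moreover,
$$F=(E\setminus\{z\})\cup\{v_{j+D}\}\qquad\text{for some } z\in E.$$
This proves (a). If $z\in T_{j-1}$, then (b) holds with $E\setminus T_{j-1}$, which is a facet of $\Delta(P_{j-1})$ by Lemma~\ref{choice}(a). Otherwise $T_j\subseteq F$, and (b) holds with the facet $F\setminus T_j$ of $\Delta(P_j)$.

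For (c), we may assume by symmetry that the level $j'$ of $F'$ is at least $j$. If $j'\ge j+3$, then $F$ contains none of the last three elements of $T_{j'}$, while $F'$ contains at least two of them. This contradicts adjacency. So $j'\le j+2$, and all indices summed in $\varphi(F)$ or $\varphi(F')$ lie between $j+1$ and $j+D+2$. The $D-2$ largest indices $i$ with $v_i\in F\cap F'$ occur in both sums. The two remaining terms differ by at most $D+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $m=n-d$, $e=Nd$ and $M=Nm$. By Theorem~\ref{facts}.\ref{stable}, we may assume that no point of $\mathbb R^d$ lies on more than $d$ facet hyperplanes of $P$.

We first build a cutting sequence that ends with $P^N$. Fix a vertex of $P$. Let $g_1,\ldots,g_e$ be the affine functions defining the $d$ facets through that vertex, taken in each of the $N$ factors. For $1\le s\le N$, let $\ell_{(s-1)m+1},\ldots,\ell_{sm}$ define the other $m$ facets of the $s$th factor. The polyhedron
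$$R_j=\{g_1\ge0,\ldots,g_e\ge0,\ \ell_1\ge0,\ldots,\ell_j\ge0\}$$
is a product of $N$ pointed polyhedra, the first $\lfloor j/m\rfloor$ of which equal $P$. Exactly $e$ of its inequalities are tight at each vertex. Let $g_0=K-g_1-\cdots-g_e$, where $K$ is so large that $g_0>0$ at all vertices of all the $R_j$. Set $P_j=R_j\cap\{g_0\ge0\}$.

Then $P_0$ is a simplex and $P_M=P^N$. A vertex of $P_j$ is either a vertex of $R_j$, or the point where an unbounded edge of $R_j$ crosses $\{g_0=0\}$. In both cases exactly $e$ inequalities are tight, so we have a cutting sequence. Let $B_r$ be the set of labels of the $rn$ inequalities in the first $r$ factors. Note that $B_r$ contains no $v_i$ with $i>rm$. An unbounded edge of a product projects to a vertex of each bounded factor. Hence
\begin{equation}\label{blocks}
\text{if $rm\le j$ and $A$ is a facet of $\Delta(P_j)$, then $A\cap B_r$ is a facet of $\Delta(P^r)$.}
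\end{equation}

Let $\Delta$ be the polytope constructed from this sequence. It has dimension $Nd+D$ and at most $Nn+D+1$ vertices, and it is wvd by Lemma~\ref{wvd}. Choose vertices $a,b$ of $P$ at distance $\delta$, and let $A_a,A_b$ be the tight sets of $(a,\ldots,a)$ and $(b,\ldots,b)$ in $P_M$. By Lemma~\ref{choice}(a),
$$F_a=A_a\cup T_M\qquad\text{and}\qquad F_b=A_b\cup T_M$$
are facets of $\Delta$. Consider any path from $F_a$ to $F_b$, and let $j$ be the smallest level of a facet on it. Put $r=\lfloor (j-1)/m\rfloor$ if $j\ge1$, and $r=0$ if $j=0$. Then $r\le N-1$ and $j\le(r+1)m$. We count two disjoint sets of steps.

\emph{At least $r\delta$ steps leave $\varphi$ unchanged.} We may assume $r\ge1$. Every facet $F$ on the path has level greater than $rm$. By Lemma~\ref{levels}(b) and \eqref{blocks}, the set $F\cap B_r$ is then a facet of $\Delta(P^r)$. These sets all have $rd$ elements, so a step that changes $F\cap B_r$ exchanges two elements of $B_r$. Such steps trace a walk in the graph of $P^r$ from $(a,\ldots,a)$ to $(b,\ldots,b)$. By Theorem~\ref{facts}.\ref{product}, there are at least $r\delta$ of them. They do not affect $\varphi$, because by Lemma~\ref{levels}(a) all the indices summed in $\varphi$ exceed $rm$.

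\emph{At least $2\frac{D-1}{D+1}(N-1-r)m$ steps change $\varphi$.} We have $\varphi(F_a)=\varphi(F_b)=\sum_{i=2}^D(M+i)$, whereas a facet of level $j$ has $\varphi\le\sum_{i=2}^D(j+i)$. Along the path, $\varphi$ therefore falls by at least $(D-1)(M-j)$ and then rises again by as much. The claim follows from Lemma~\ref{levels}(c) and the inequality $M-j\ge(N-1-r)m$.

The length of the path is thus at least
$$r\delta+(N-1-r)\cdot2\,\frac{D-1}{D+1}\,m\ \ge\ (N-1)\min\Bigl\{\delta,\ 2\,\frac{D-1}{D+1}\,m\Bigr\},$$
as required.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{ratio}
Suppose that some $d$-polytope with $d+m_0$ facets has a graph of diameter at least $\delta$. Then for all $m\ge1$,
$$\min\{2,\delta/m_0\}\,(m-2m_0)\ \le\ W(m)\ \le\ \min\{2,H\}\,m.$$
Consequently,
$$\sup_m\frac{W(m)}{m}=\lim_{m\to\infty}\frac{W(m)}m=\min\{2,H\}.$$
\end{theorem}

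\begin{proof}
The upper bound follows from Theorem~\ref{PBbound} and the definition of $H$. For the lower bound we may assume that $m>2m_0$. By Theorem~\ref{facts}.\ref{pull}, applied to the polar, we may also assume that the polytope is simple. Apply Theorem~\ref{main} with $N=\lfloor(m-1)/m_0\rfloor$. For every $D$, the number of vertices of the resulting polytope exceeds its dimension by at most $Nm_0+1\le m$. Letting $D\to\infty$ gives
$$W(m)\ge(N-1)\min\{\delta,2m_0\}.$$
Since $(N-1)m_0\ge m-2m_0$, the lower bound follows. For the last statement, divide by $m$, let $m\to\infty$, and take the supremum over all polytopes.
\end{proof}

For example, Theorem~\ref{small} gives $W(m)\ge\frac{20}{19}m-40$. The dimension grows with $m$ in this argument, but it can be held fixed at an arbitrarily small loss. For this we use connected sums, as Santos does for arbitrary non-Hirsch polytopes in \cite[Section 6]{Santos}.

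\begin{theorem}\label{fixed}
For every $0<c<\min\{2,H\}$, there is a dimension in which infinitely many wvd simplicial polytopes $\Delta$ satisfy $\diam(\Delta)\ge c\,f_0(\Delta)$. In particular, this holds for every $0<c<20/19$.
\end{theorem}

\begin{proof}
Choose a simple $d$-polytope with $d+m$ facets and diameter $\delta>cm$. After replacing it by a power, we may assume that $d\ge2$ and $\delta-1>cm$. By Theorem~\ref{facts}.\ref{sum}, for every $t\ge1$ there is a simple $d$-polytope with $d+tm$ facets and diameter at least $t(\delta-1)$. Choose $D\ge3$, and then $N$, so that
$$c':=\min\Bigl\{\frac{\delta-1}{m},\ 2\,\frac{D-1}{D+1}\Bigr\}>c\qquad\text{and}\qquad (N-1)c'>Nc.$$
Theorem~\ref{main} gives wvd polytopes $\Delta_t$, all of dimension $Nd+D$, with
$$f_0(\Delta_t)\le Ntm+Nd+D+1\qquad\text{and}\qquad\diam(\Delta_t)\ge(N-1)c'tm.$$
Their diameters tend to infinity and exceed $c\,f_0(\Delta_t)$ for large $t$.
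\end{proof}

The two theorems have the following immediate consequence. Its hypothesis is met by any family of superlinear diameter, and hence by the polytopes whose construction is reported in \cite[Section 1]{ChenWiebe}.

\begin{corollary}\label{sharp}
Suppose that some $d$-polytope with $d+m_0$ facets has a graph of diameter at least $2m_0$. Then
$$2m-4m_0\le W(m)\le 2m\qquad\text{for all } m\ge1.$$
Moreover, for each $\epsilon>0$ there is a dimension in which infinitely many wvd simplicial polytopes have diameter at least $(2-\epsilon)f_0$.
\end{corollary}

The case $D=1$ of the construction provides small examples.

\begin{theorem}\label{link}
Every simplicial $d$-polytope with $n$ vertices is the link of a vertex in a wvd simplicial $(d+1)$-polytope with $n+1$ vertices. Consequently, there is a wvd simplicial $20$-polytope with $39$ vertices and diameter at least $20$, which violates the Hirsch bound.
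\end{theorem}

\begin{proof}
Realize the polytope with vertices $y_1,\ldots,y_n$ in general position, and with the origin interior to the simplex spanned by $y_1,\ldots,y_{d+1}$. The inequalities $\langle y_i,p\rangle\le1$, taken in order, form a cutting sequence with $M=n-d-1$. Lemmas~\ref{choice}(a) and \ref{wvd} with $D=1$ give the first statement.

Apply it to the polytope of Theorem~\ref{small}. Let $F,F'$ be the two disjoint facets, and let $w$ be the new vertex. A path from $F\cup\{w\}$ to $F'\cup\{w\}$ whose facets all contain $w$ is a path in the link of $w$, so it has at least $20$ steps. Any other path must bring in the $19$ vertices of $F'$ and must also bring back $w$. This again takes at least $20$ steps, while the Hirsch bound is $39-20=19$.
\end{proof}

Starting from \cite[Theorem 1.3]{MSW} instead gives an example of dimension $21$ with $41$ vertices.

By Theorem~\ref{link}, each of the non-wvd polytopes of De Loera and Klee is a vertex link in a wvd polytope. Since $k$-decomposability passes to links \cite{PB}, it follows from \cite[Theorem 11]{HKP} that for every $k$ some wvd polytope is not $k$-decomposable. Our diameter results settle only the case $k=0$ of the weak hierarchy. We do not know whether weakly $1$-decomposable polytopes, for which Provan and Billera give a quadratic bound, can have superlinear diameter.

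\end{document}
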